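# Regret under feedback: all the growth laws, and an information-directed policy that attains them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit with finitely many hidden states, the optimal Bayesian regret is either bounded or logarithmic in the horizon $T$. We determine what replaces this alternative when actions also move the environment. For every finite family of communicating Markov decision processes, the optimal regret is either bounded or of the order of a finite composition of $\log,\log^*,\log^{**},\dots$ applied to $T$. These laws are indexed by the ordinals below $\omega^\omega$, and each of them occurs. When rewards are observed, exactly three laws remain: $1$, $\log^*T$ and $\log T$. The middle one appears with two coins and three hidden states, as soon as changing coins takes a turn. On that example, one-step information-directed sampling has linear regret. We give a version based on loops of actions that attains the optimal order without knowing the horizon, provided no single observation can rule out a state.

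## I. Introduction

> "Make haste slowly." (Suetonius, *Life of Augustus*)

How fast must the losses of a well-designed learner grow? Does the answer change when the learner has to travel to its experiments?

Hirling, Nicoletti and Celani [1] examine information-directed sampling (IDS) [2] on bandits with two hidden states. They exhibit two behaviors of the optimal regret: it stays bounded for symmetric coins and diverges logarithmically when one coin is fair. They leave open the case in which the agent acts back on its environment, and suggest that it needs another notion of information gain.

We treat this case for environments made of a fixed hidden state and a visible part that the agent controls. Our main result, Theorem 4, lists every possible order of growth of the optimal regret. Between the two behaviors of [1] lie infinitely many others, which run through the inverse Ackermann hierarchy. Theorem 3 gives an explicit criterion when rewards are observed, and Theorem 2 supplies the policy.

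The closest earlier results concern the coefficient of $\log T$ for controlled Markov chains [3–5] and conditions for bounded regret [3, 6]. They do not separate the rates that lie between the two. The same model is studied in verification as the multiple-environment MDP [7, 8], with reachability and parity objectives. An episodic version of IDS with a hidden context is analyzed in [9]. Our classification is in the spirit of the four minimax rates of partial monitoring [10], and a related hierarchy describes the running times of counter systems [11]. We know of no earlier classification of this kind for Bayesian regret.

## II. Partially observable Markov decision processes with feedback

### A. Positions and hidden states

The environment consists of a visible *position* $x\in X$ and a hidden *state* $s\in S$, drawn once from a prior $b$ of full support. A *move* is a pair $e=(x,a)$ of a position and an action available there, and $E$ is the set of moves. A move produces an observation $y\sim p(y|s,e)$ and a mean reward $r(s,e)\in[0,1]$. The next position is a known function of $(e,y)$. All sets are finite.

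Our standing assumption is that, in each state $s$, every position can be reached from every other with positive probability.

We say that *rewards are observed* if the reward is a function of $(e,y)$, as in [1]. Otherwise the agent sees only $y$, as is usual for POMDPs. A bandit is a problem with a single position.

The model also covers hidden states that are moved by known permutations depending on $(a,y)$, when all observation probabilities are positive. One takes $s$ to be the initial state and $x$ the product of the permutations applied so far.

### B. Regret of a policy

Let $\gamma\in[1/2,1)$ be the discount factor and $T=1/(1-\gamma)$. As in [1], the regret $\mathcal R(\pi)$ is the expected discounted value of an agent who knows $s$, minus the value of $\pi$. Its infimum over policies is $\mathcal R^*$. Constants in $O(\cdot)$ and $\asymp$ may depend on the problem and the prior, but never on $\gamma$ or $\pi$.

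In a finite communicating MDP, the average-reward optimality equation has a solution with constant gain [12]. Thus there are numbers $g_s$ and functions $u_s$ such that the *gap*

$$\Delta(s,e)=g_s+u_s(x)-r(s,e)-\mathbb E[u_s(x')\mid s,e] \tag{1}$$

is nonnegative and vanishes for some action at every position. Here $x'$ is the next position. For every trajectory, $|\sum_t\gamma^t[u_s(x_t)-u_s(x_{t+1})]|\le\max u_s-\min u_s$. An agent who knows $s$ can keep all gaps at zero, so

$$\mathcal R(\pi)=\mathcal C(\pi)+O(1),\qquad \mathcal C(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Delta(s,e_t). \tag{2}$$

### C. Loops

Fix a state $s$, and call an observation *possible* if it has positive probability in that state. For a set $G$ of moves, let $X(G)$ be the set of positions at which they are made. A nonempty $G$ is a *loop* if all possible outcomes of its moves stay in $X(G)$, and its moves can lead from any position of $X(G)$ to any other. Loops are the end components of [13].

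Two loops are *adjacent* if they share a position, and their union is then a loop. The set $E$ is a loop adjacent to all others.

A *tour* of $G$ with destination $x'\in X(G)$ plays uniformly random moves of $G$ until each has been played, and then continues until the position is $x'$.

A state $j$ is a *rival* of $s$ if every observation possible in $s$ also has positive probability in $j$. This includes $j=s$. Each loop determines two sets of rivals:

$$B(G)=\{j:\Delta(j,e)>0\text{ for some }e\in G\},$$
$$D(G)=\{j:p(\cdot|j,e)\ne p(\cdot|s,e)\text{ for some }e\in G\}.$$

The loop is bad in the states of $B(G)$, and it *tests* the states of $D(G)$.

### D. Reduction to walks

A *system* is a finite connected graph in which every vertex $v$ is adjacent to itself and carries two subsets $B(v),D(v)\subseteq S$. The *cost* of a sequence of vertices $v_1,\dots,v_N$ is

$$\sum_{t=1}^N\ \sum_{j\in B(v_t)}2^{-N_j(t)},\qquad N_j(t)=\#\{i<t:j\in D(v_i)\}. \tag{3}$$

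The factor $2^{-N_j(t)}$ plays the role of the posterior weight of $j$. A *walk* is a sequence whose consecutive vertices are adjacent. The loops of a state $s$ form a system, and we write $\rho_s(N)$ for the least cost of a walk of length $N$ in it.

**Proposition 1.** $\;1+\mathcal R^*\asymp1+\max_s\rho_s(\lceil T\rceil)$.

The proof is in Appendix B.

## III. Information directed sampling

### A. Two rooms

Consider two rooms with one coin each, and three hidden states $0,1,2$. The coin in room $i$ wins with probability $3/4$ in state $i$, and with probability $1/2$ otherwise. At each turn the agent either tosses the local coin or walks to the other room. Walking earns nothing and reveals nothing.

Start in room 2 with the uniform prior. While the agent stays there, $b(0)=b(1)$. With the discounted gaps of [1], tossing has one-step regret at most $b(1)/4$, and walking has one-step regret at least $b(0)/2$. Tossing is also at least as informative. Hence, for every $\alpha$, the policy IDS($\alpha$) of [1] never leaves the room. Its regret is at least $T/12-O(1)$.

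### B. An information ratio for loops

Assume in this subsection that the possible observations are the same in all states, so that the loops are too. We make two changes to IDS. The agent chooses a loop through its current position and tours it, with a uniformly drawn destination. Information is then averaged geometrically over these choices.

Let $\Delta(G,b)=\sum_sb(s)\sum_{e\in G}\Delta(s,e)$. Let $I(G,b)>0$ be any measure of the information in a tour, and let $K_x$ be the number of loops through $x$. The agent minimizes

$$\Psi(\pi,b)=\frac{\sum_G\pi(G)\Delta(G,b)}{\prod_G[\pi(G)I(G,b)]^{1/K_x}}.$$

By the inequality of arithmetic and geometric means, the minimizer is

$$\pi_{\rm loop}(G\mid x,b)\propto1/\Delta(G,b), \tag{4}$$

whatever $I$ is. If an available loop has $\Delta(G,b)=0$, the agent keeps touring it.

The rule spends regret equally on all sources of information and never weighs one against another. It is a form of inverse gap weighting [14], applied to loops, and it does not depend on $\gamma$.

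**Theorem 2.** If the possible observations are the same in all states, then $\mathcal R(\pi_{\rm loop})\le C(1+\mathcal R^*)$, where $C$ depends on neither $\gamma$ nor the prior.

The proof is in Appendix C.

## IV. Observed rewards

Call a loop of the state $s$ *optimal* if $s\notin B(G)$. Call a rival $j$ *tempting* if $g_j>g_s$. The state $s$ has

- type 0 if a single optimal loop tests all tempting rivals;
- type 2 if some tempting rival is tested by no optimal loop;
- type 1 otherwise.

**Theorem 3.** If rewards are observed, then $1+\mathcal R^*$ is of order $1$, $\log^*T$ or $\log T$, according as the largest type of a state is 0, 1 or 2.

Here $\log^*T$ is the number of logarithms needed to bring $T$ down to 1. The proof is in Appendix F.

The symmetric coins of [1] have type 0, and their fair coin produces type 2. Type 1 cannot occur in a bandit, where the union of the optimal loops is an optimal loop. It also needs two tempting rivals, hence at least three states.

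The two rooms are therefore a smallest example. In state 0 each coin is an optimal loop and tests just one of the two tempting rivals. States 1 and 2 have no tempting rival. Thus $1+\mathcal R^*\asymp\log^*T$.

The mechanism is simple. Spending $t$ turns in one room makes one rival exponentially unlikely. This pays for exponentially many turns in the other room, and so on. The stays grow like a tower of exponentials, and each crossing costs a constant.

## V. The general problem

For integers $n\ge0$ define

$$F_1(n)=2^n,\qquad F_{k+1}(n)=F_k^{(n)}(1),$$

where the superscript denotes iteration. A *word* is a possibly empty sequence $\kappa=(k_1\ge\dots\ge k_m)$ of positive integers. Put

$$F_\kappa=F_{k_1}\circ\dots\circ F_{k_m},\qquad\Lambda_\kappa(T)=\min\{n\ge1:F_\kappa(n)\ge T\}.$$

Words are ordered lexicographically, with a proper prefix counting as smaller. This is a well-order of type $\omega^\omega$. Larger words give slower growth:

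| $\kappa$ | $\emptyset$ | $(1)$ | $(1,1)$ | $(2)$ | $(2,1)$ | $(2,2)$ | $(3)$ |
|---|---|---|---|---|---|---|---|
| $\Lambda_\kappa(T)$ | $T$ | $\log T$ | $\log\log T$ | $\log^*T$ | $\log\log^*T$ | $\log^*\log^*T$ | $\log^{**}T$ |

**Theorem 4.**

(a) For every problem of Section II, either $\mathcal R^*$ stays bounded as $\gamma\to1$, or there is a unique word $\kappa$ such that
$$1+\mathcal R^*\asymp\Lambda_\kappa(T).$$

(b) Every word occurs, already with deterministic motion and binary observations.

(c) With a single position, no letter $k\ge2$ occurs.

The proof is in Appendices D and E. In particular, nothing lies strictly between $\log T$ and $T$, and rates such as $\sqrt{\log T}$ are impossible.

The letters record how tests support one another. A letter 1 appears when testing one state makes it affordable to repeat a loop exponentially often. A letter $k+1$ appears when groups of loops pay for each other at speed $F_k$, but travel between them is costly.

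## VI. Discussion

Feedback adds one growth law when rewards are observed, and all the higher levels of the hierarchy when they are not. Proposition 1 shows that the law depends only on which observations are possible, which gaps vanish and which observation laws coincide. Like the logarithm of the fair coin in [1], every unbounded law rests on exact coincidences between observation laws.

The results concern orders of growth. The constants are large, and the number of loops can be exponential in the number of moves. We have not treated irreversible motion or hidden states that change at random. It would also be useful to find a version of Eq. (4) that does not enumerate the loops.

## Appendix A: From histories to loops

Fix $s$, and consider a history that is possible in $s$ and ends with the move $e_t$. List all moves from the most recently played to the least, with unplayed moves last. Take the shortest initial part of this list that contains a loop through $e_t$, and let $G_t$ be such a loop, chosen by a fixed rule. Both $G_t$ and $G_{t+1}$ contain the position $x_{t+1}$, so $(G_t)$ is a walk.

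**Lemma A.1.** For every policy, rival $j$, move $e$ and nonincreasing sequence $w_t\in[0,1]$,

$$\mathbb E_j\sum_tw_t\mathbb 1\{e\in G_t\}\le C\Big(1+\mathbb E_j\sum_tw_t\mathbb 1\{e_t=e\}\Big).$$

The sums run for as long as the history is possible in $s$, and $C$ depends only on the problem.

*Proof.* Fix $U\subseteq E$, and call a move of $U$ *transient* if it lies in no loop contained in $U$. We first bound the expected number of transient moves in a period that starts at a stopping time and uses only $U$.

Starting from $U$, repeatedly delete a move that has a possible outcome from which the remaining moves cannot lead back to its position. The moves left at the end form a union of loops. Hence the deleted moves $f_1,f_2,\dots$ include all transient ones.

Let $n_i$ count the plays of $f_i$ in the period, and let $p_0$ be the least positive observation probability. In state $j$, each play of $f_i$ produces the outcome above with probability at least $p_0$. Between two such outcomes, some $f_l$ with $l<i$ must be played. Therefore $p_0\,\mathbb En_i\le1+\sum_{l<i}\mathbb En_l$, and $\sum_i\mathbb En_i\le(1+1/p_0)^{|E|}$.

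Now suppose that $e\in G_t$ and $e_t\ne e$. Let $U_t$ be the set of moves played since the last play of $e$, or since the start. It is an initial part of the list that omits $e$. By minimality, $e_t$ is transient in $U_t$.

Between two plays of $e$, the set $U_t$ only grows, so it takes at most $|E|$ values. The conditional expected number of such times $t$ is thus bounded. Charge them to the preceding play of $e$, or to the start, whose weight is at least as large. ∎

## Appendix B: Proof of Proposition 1

Let $N=\lceil T\rceil$. Replacing the base 2 in Eq. (3) by any $\theta>1$ changes $\rho_s$ by at most a constant factor. Indeed, repeating every vertex $q$ times gives a walk whose cost in base $\theta$ is at most $q$ times the original cost in base $\theta^q$.

*Lower bound.* Fix $\pi$, $s$ and a rival $j$. For $t<N$ we have $\gamma^t\ge1/4$. So in state $j$, the expected number of moves with positive gap before time $N$ is $O(\mathcal C(\pi))$. Lemma A.1 gives

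$$\sum_{t<N}\mathbb P_j\big(\text{history possible in }s,\ j\in B(G_t)\big)=O(1+\mathcal C(\pi)).$$

Choose $\theta>1$ with $p(y|j,e)\ge p(y|s,e)/\theta$ for all rivals, moves and observations. A move $e_i$ changes the likelihood ratio of $j$ to $s$ only if $j\in D(G_i)$. That ratio is therefore at least $\theta^{-N_j(t)}$ at time $t$, and

$$\mathbb E_s\sum_{t<N}\theta^{-N_j(t)}\mathbb 1\{j\in B(G_t)\}=O(1+\mathcal C(\pi)).$$

Summing over $j$ shows that some walk of length $N$ has cost $O(1+\mathcal C(\pi))$.

*Upper bound.* Now choose $\theta>1$ such that $\sum_y\sqrt{p(y|s,e)p(y|j,e)}\le1/\theta$ whenever the two laws differ. For each $s$, take a cheapest walk $G_1,\dots,G_N$ in base $\theta$. A *trial* of $s$ has two stages.

1. Play uniformly at random for a fixed number of steps. Stop the trial unless every non-rival of $s$ has been given zero likelihood. The number of steps is chosen so that, in state $s$, the trial continues with probability at least $3/4$.
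2. Tour $E,G_1,\dots,G_N$ in order, each tour ending in the next loop. Let $L_j$ be the likelihood of state $j$ since the start of this stage. Stop as soon as $L_s=0$, or $L_j>4|S|L_s$ for some rival $j$.

In state $s$, each $L_j/L_s$ is a nonnegative supermartingale. By the maximal inequality and a union bound, the trial is completed with probability at least $1/2$.

In a non-rival state, the trial ends after stage 1. In a rival state $j$, each tour has bounded expected duration. Moreover, $\theta^n\sqrt{L_s/L_j}$ is a supermartingale, where $n$ counts the moves played whose laws differ in $s$ and $j$. Hence the tour of $G_t$ is started with probability at most $\sqrt{4|S|}\,\theta^{-N_j(t)}$. It incurs no gap unless $j\in B(G_t)$. In every state, the expected total gap of the trial is therefore $O(1+\rho_s(N))$.

Cycle through the trials of all states forever. In each cycle, with conditional probability at least $1/2$, the trial of the true state is completed and lasts at least $N$ steps. Since $\gamma^N\le1/2$, the expected discount after $i$ cycles is at most $(3/4)^i$. This policy has $\mathcal C=O(1+\max_s\rho_s(N))$, and Eq. (2) concludes the proof. ∎

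*Remark B.1.* The proof uses only Eq. (2) and $\Delta\ge0$. Suppose that the agent moves deterministically along the edges of a system, and that gaps and observation laws depend only on the position. The same proof then works with positions in place of loops. The trajectory is already a walk, and a trial travels to the start of the chosen walk and follows it.

## Appendix C: Proof of Theorem 2

We simulate an arbitrary policy $\pi$ on the data collected by $\pi_{\rm loop}$. When the simulation *requests* the move $e_t$, form $G_t$ as in Appendix A. The request is *served* by the next tour of $G_t$. The first observation of $e_t$ in that tour is handed to the simulation, which issues its next request when the tour ends.

Given $s$, each observation handed over has the correct law. Thus every finite simulated history is at most as likely as under $\pi$.

To bound the gap incurred while a request waits, we use a potential in the spirit of Grove's analysis of the harmonic server algorithm [15]. Let $K$ be the number of loops, and let $L$ bound the expected duration of all tours in all states. Set $\lambda_{K+1}=0$ and $\lambda_m=|X|K(\lambda_{m+1}+L)$.

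Maintain a chain $G^1,\dots,G^m$ of distinct loops, with consecutive loops adjacent, $G^1=G_t$, and the current position in $X(G^m)$. Initially the chain is $(G_t,G_{t-1})$, or $(G_t)$ if these coincide, with $G_{-1}=E$. When a loop $G$ and a destination $x'$ are drawn, apply the first rule that fits:

- If $G=G^1$, empty the chain.
- If $G=G^m$ and $x'\in X(G^{m-1})$, delete $G^m$.
- If $G$ is in the chain, delete the entries after it.
- Otherwise, append $G$.

Let $\Phi=\sum_i\lambda_i\Delta(G^i,b)$, and let $Z=\sum_G1/\Delta(G,b)$ over the available loops. We may assume $Z<\infty$, since otherwise no further gap is incurred.

The chain is updated before the tour, and $\Phi$ is linear in the martingale $b$. So only the update affects the expectation of $\Phi$. The last entry is deleted with probability at least $1/(|X|Z\Delta(G^m,b))$. The expected change in $\Phi$ is therefore at most

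$$-\frac{\lambda_m}{|X|Z}+\frac{K\lambda_{m+1}}Z=-\frac{KL}Z .$$

The expected gap of the tour is at most $\sum_G\pi_{\rm loop}(G)L\Delta(G,b)\le KL/Z$. Thus $\Phi$ plus the accumulated gap is a supermartingale.

It follows that the expected gap charged to request $t$ is at most $\lambda_1[\Delta(G_t,b)+\Delta(G_{t-1},b)]$, where $b$ is the belief when the request is issued. This holds even if the request is never served.

Request $t$ is issued after at least $t$ real steps, and both loops are known at that time. Consequently

$$\mathcal C(\pi_{\rm loop})\le O(1)+2\lambda_1\,\mathbb E_\pi\sum_t\gamma^t\sum_{e\in G_t}\Delta(s,e)=O(1+\mathcal C(\pi)),$$

by Lemma A.1 with $w_t=\gamma^t$. No constant here or in Eq. (2) depends on the prior. ∎

## Appendix D: Classification of walks

### Preliminaries

The functions $F_k$ are strictly increasing. Induction gives $F_{k+1}(n)\ge F_k(n)\ge2^n$ and $F_k(n+1)\ge2F_k(n)$. For integers $q,n\ge1$ we then have

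$$F_k^{(q)}(F_{k+1}(n))=F_{k+1}(n+q),\qquad F_\kappa(qn)\ge qF_\kappa(n).$$

Moreover, for every constant $C$,

$$\mu<\kappa\ \Longrightarrow\ F_\mu(Cn)\le F_\kappa(n)\text{ for all large }n. \tag{5}$$

To see this, remove the common prefix of the two words. If $\mu$ becomes empty, use $Cn\le2^n$. Otherwise $\kappa$ begins with some $k+1$, and $\mu$ has $m$ letters, all at most $k$. Then, for large $n$,
$$F_\mu(Cn)\le F_k^{(m+1)}(n)\le F_{k+1}(\lfloor n/2\rfloor+m+1)\le F_\kappa(n).$$
Equation (5) gives $\Lambda_\kappa=o(\Lambda_\mu)$, which proves the uniqueness in Theorem 4.

Fix a system with vertex set $V$. For $U\subseteq V$, write $B(U)$ and $D(U)$ for the unions over $U$. We use four consequences of Eq. (3):

- Each entry of a sequence costs at most $|S|$.
- Inserting entries never raises the cost of the others.
- Successive visits to a vertex have nonincreasing costs.
- If $j$ is tested $m$ times before a block of entries, its contribution to the cost of that block is multiplied by $2^{-m}$.

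A vertex $v$ *attains* $\kappa$ if, for every $n\ge1$, some walk of cost $O(n)$ visits it at least $F_\kappa(n)$ times. After such a walk, each further visit costs $O(n/F_\kappa(n))$. Every vertex attains $\emptyset$.

A vertex is *bounded by* $\kappa$ if there is a $C$ such that, for all $n\ge1$, walks of cost at most $n$ visit it at most $F_\kappa(Cn)$ times. It is then bounded by every larger word.

### Pumps

A *jump* is a pair of consecutive entries that are not adjacent. The cost *modulo* $J\subseteq S$ omits the states of $J$ from Eq. (3).

A nonempty $U\subseteq V$ is a *$k$-pump modulo $J$* if

1. $B(U)\subseteq D(U)\cup J$;
2. for every $m\ge1$, some sequence in $U$ visits each vertex of $U$ at least $F_k(m)$ times, with $O(1)$ jumps, length $O(F_k(m))$ and cost $O(m)$ modulo $J$.

For $k=1$, condition 1 implies condition 2: visit each vertex $m$ times, and then each vertex $2^m$ times.

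**Lemma D.1.** Let $U$ be a $k$-pump modulo $J$. For every $q\ge1$, some sequence in $U$ visits each vertex of $U$ at least $F_{k+1}(q)$ times, with $O(q)$ jumps, length $O(F_{k+1}(q))$ and cost $O(1)$ modulo $J$.

*Proof.* Concatenate the sequences of condition 2 for $m_i=F_{k+1}(i)$, $0\le i<q$. Block $i$ visits each vertex at least $F_k(m_i)=m_{i+1}$ times. By condition 1, block $i\ge1$ then costs $O(m_i2^{-m_i})$, which is summable. The lengths add up to $O(m_q)$ because $m_{i+1}\ge2m_i$. ∎

The next lemma shows that a single occurrence of very fast growth reveals a pump.

**Lemma D.2.** For each $k\ge1$ there is an $M_k$ with the following property. Let $Z\subseteq V$ and let $a\ge1$ be an integer. Suppose that a walk of cost at most $a$ visits $Z$ at most $a$ times before a segment $\sigma$, and at least $F_k^{(M_k)}(a)$ times by the end of $\sigma$. Then the vertices of $\sigma$ include a $k$-pump modulo $D(V\setminus Z)$ that meets $Z$.

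*Proof.* We use induction on $k$, with $M_0=0$. Let $J=D(V\setminus Z)$. Choose $L$ such that

$$F_1^{(L-1)}(c)\ge c\,2^{(|V|+1)c}+(|V|c+1)M_{k-1}\quad\text{for all }c\ge1, \tag{6}$$

and set $M_k=(|V|+2)L$.

Let $n_v$ count the visits to $v$ within $\sigma$. One of the $|V|+1$ intervals $\big(F_k^{(iL)}(a),F_k^{((i+1)L)}(a)\big]$, $0\le i\le|V|$, contains no $n_v$. Call it $(c,c']$, and let $U=\{v:n_v>c'\}$. Vertices outside $U$ have $n_v\le c$. The set $U$ meets $Z$, because $F_k^{(M_k)}(a)\ge F_k^{(L)}(c')>a+|V|c'$.

*Condition 1.* Suppose that $v\in U$ and $j\in B(v)\setminus(D(U)\cup J)$. Only vertices of $Z\setminus U$ test $j$, so $N_j\le a+|V|c\le(|V|+1)c$ throughout $\sigma$. The visits to $v$ then cost more than $c'2^{-(|V|+1)c}\ge c\ge a$, a contradiction. This also settles the case $k=1$.

*Condition 2, for $k\ge2$.* Call $v\in U$ *good* if, for every $m$, some sequence in $U$ visits $v$ at least $F_k(m)$ times within the bounds of condition 2. It suffices to show that all of $U$ is good.

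Let $W$ be the set of good vertices. Put $Z'=Z\setminus W$ and $J'=D(V\setminus Z')=J\cup D(W)$. Concatenating the sequences of the good vertices gives a *prelude*. After it, every state of $D(W)$ has been tested at least $F_k(m)$ times. These states then contribute $O(1)$ to any continuation of length $O(F_k(m))$.

If $U\cap Z'=\emptyset$, then $B(U)\subseteq J'$ by condition 1. After the prelude we may jump to any $v\in U$ and stay there for $F_k(m)$ steps. So all of $U$ is good.

Suppose instead that $U$ meets $Z'$. During $\sigma$, the number of visits to $Z'$ rises from at most $c$ to more than $c'$. By Eq. (6), it passes through all the values
$$F_k(c+iM_{k-1}),\qquad0\le i\le|V|c+1.$$
The times at which it reaches them delimit $|V|c+1$ disjoint segments. At most $|V|c$ entries of $\sigma$ lie outside $U$, so one of these segments lies in $U$. Its vertex set $\Gamma$ is connected.

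Along this segment the count rises from some $a'\ge a$ to $F_{k-1}^{(M_{k-1})}(a')$. By induction, $\Gamma$ contains a $(k-1)$-pump $U'$ modulo $J'$ that meets $Z'$.

Follow the prelude by the sequence of Lemma D.1 for $U'$ with $q=m$, and fill its $O(m)$ jumps with paths in $\Gamma$. The result has $O(1)$ jumps, length $O(F_k(m))$ and cost $O(m)$ modulo $J$. Hence $U'\subseteq W$, which contradicts $U'\cap Z'\ne\emptyset$. ∎

### No intermediate rates

**Lemma D.3.** For every nonempty word $\kappa$, each vertex either attains $\kappa$ or is bounded by a word smaller than $\kappa$.

*Proof.* Write $\kappa=(k)\mu$ and use induction on the length of the word. Let $Z$ be the set of vertices that do not attain $\kappa$, and $P$ the set of those that attain $\mu$.

Consider a walk of cost at most $n$, and let $h$ count its visits outside $P$. If $\mu=\emptyset$, then $h=0$. Otherwise the induction hypothesis gives a word $\nu<\mu$ and a constant $C$, both independent of the walk, with $h\le F_\nu(Cn)$. In that case $(k)\nu$ is a word smaller than $\kappa$.

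*Case $k=1$.* A vertex $v$ with $B(v)\subseteq D(P)$ attains $\kappa$: visit every vertex of $P$ at least $F_\mu(n)$ times, and then stay at $v$ for $2^{F_\mu(n)}$ steps. So each $v\in Z$ has a state $j\in B(v)$ that is tested only outside $P$. The walk visits $v$ at most $n2^h$ times. Thus $v$ is bounded by $\emptyset$ if $\mu=\emptyset$, and by $(1)\nu$ otherwise.

*Case $k\ge2$.* Let $J=D(V\setminus Z)$. We claim that no connected $\Gamma\subseteq P$ contains a $(k-1)$-pump modulo $J$ that meets $Z$.

Suppose one does, and put $q=F_\mu(n)$. At cost $O(n)$, visit each vertex of $P$ at least $q$ times and each vertex outside $Z$ at least $F_k(q)$ times. Then run the sequence of Lemma D.1, filling its jumps with paths in $\Gamma$. Its cost has three parts:

- The $O(q)$ inserted entries cost $O(n/q)$ each.
- The states of $J$ contribute $O(F_k(q)2^{-F_k(q)})$.
- The other states contribute $O(1)$.

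Every vertex of the pump thus attains $\kappa$, a contradiction. This proves the claim.

By Lemma D.2, no segment of our walk inside $P$ raises the number of visits to $Z$ from at most $a$ to $F_{k-1}^{(M_{k-1})}(a)$, for any $a\ge n$.

If $\mu=\emptyset$, apply this to the whole walk with $a=n$. It shows that $Z$ is bounded by the word made of $M_{k-1}$ letters $k-1$.

Otherwise, the number of visits to $Z$ stays below $F_k(n+(h+1)M_{k-1})$. If it did not, the times at which it reaches $F_k(n+iM_{k-1})$ would delimit $h+1$ segments, and one of them would lie inside $P$. This bound is at most $F_k(F_\nu(C'n))$, so $Z$ is bounded by $(k)\nu$. ∎

**Lemma D.4.** If some nonempty connected $\Gamma\subseteq V$ has $B(\Gamma)\subseteq D(\Gamma)$, there are arbitrarily long walks of bounded cost. Otherwise every vertex is bounded by some word.

*Proof.* In the first case, repeat a closed walk covering $\Gamma$. The costs of the rounds decay geometrically.

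In the second case, we prove by induction on $q$ that there is a $k$ with the following property for all large $t$. In a walk of cost at most $t$, a segment that is preceded by at most $t$ entries and has at most $q$ distinct vertices ends before entry $F_k(t)$. The case $q=0$ is trivial.

Let $\Gamma$ be the vertex set of the segment. Choose $v\in\Gamma$ and $j\in B(v)\setminus D(\Gamma)$. Throughout the segment $N_j\le t$, so $v$ is visited at most $t2^t$ times. These visits separate pieces with fewer vertices. If $k$ works for $q-1$, the segment ends by entry
$$F_k^{(t2^t+1)}(t)\le F_{k+1}(t2^t+t+1)<F_{k+2}(t),$$
where the last step follows from Eq. (5). Finally, apply the property to the whole walk with $q=|V|$. ∎

### Proof of Theorem 4(a) and (c)

Fix $s$, and suppose that $\rho_s$ is unbounded. By Lemma D.4 and the well-ordering, there is a least word $\kappa_s$ that bounds all vertices. Some vertex attains $\kappa_s$. This is clear for the empty word. For any other word it follows from Lemma D.3 and minimality, since $V$ is finite.

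So there are walks of length $F_{\kappa_s}(n)$ and cost $O(n)$, while walks of cost at most $n$ have length at most $F_{\kappa_s}(Cn)$. That is, $1+\rho_s(N)\asymp\Lambda_{\kappa_s}(N)$. Proposition 1 now gives (a), with $\kappa$ the least of the words $\kappa_s$.

With a single position, every set of loops is connected. If $\rho_s$ is unbounded, Lemma D.4 lets us order the loops so that each one is bad in a state that only earlier loops test. In a walk of cost at most $n$, a loop is then visited at most $n2^h$ times, where $h$ counts the visits to earlier loops. All loops are thus bounded by a word $(1,\dots,1)$, and every smaller word has the same form. This proves (c). ∎

## Appendix E: Every word occurs

The empty word is realized by two uninformative arms, each best in one of two states. For the other words we build systems out of gadgets.

### Gadgets

The gadget $Q_k$ has its own *private* states and a *hub* that tests all of them. The set $B$ of the hub is specified when the gadget is attached.

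- $Q_1$ consists of the hub and a leaf. It has one private state $a$, and the leaf has $B=\{a\}$ and $D=\emptyset$.
- $Q_{k+1}$ consists of a hub joined to the hubs of two disjoint copies of $Q_k$. Its private states are those of the copies and two new ones, $a$ and $a'$. The hubs of the copies have $B=\{a\}$ and $B=\{a'\}$. In addition, every vertex of the first copy tests $a'$, and every vertex of the second tests $a$.

The *private cost* of a walk is the contribution of the private states to Eq. (3).

**Lemma E.1.** For all $q\ge1$:

(i) Some walk in $Q_k$ with $O(q)$ hub visits and private cost $O(1)$ visits a fixed leaf at least $F_k(q)$ times.

(ii) Every walk in $Q_k$ with at most $q$ hub visits and private cost at most $4^q$ has length at most $F_k(Cq)$.

*Proof.* In $Q_1$, stay at the hub for $q$ steps and at the leaf for $2^q$ steps. Conversely, a walk as in (ii) visits the leaf at most $8^q$ times. Now assume both statements for $k$.

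(i) Stay at the hub of $Q_{k+1}$ for $q$ steps, which multiplies all later private costs by $2^{-q}$. Then perform $q$ stages, alternating between the copies and ending in the first. Stage $i\ge0$ runs the walk of its copy with parameter $m_i=F_{k+1}(i)$. It lasts at least $m_{i+1}$ steps, each of which tests the bad state of the other copy's hub. Including travel, stage $i$ therefore costs $2^{-q}\,O(1+m_i2^{-m_i})$. The total is $O(1)$, and the last stage gives $F_{k+1}(q)$ visits to the leaf.

(ii) The hub visits cut the walk into at most $q+1$ runs, each empty or inside one copy. Suppose that a run in the first copy is preceded by at most $t$ entries, where $t\ge q$. Until the run ends we have $N_a\le t$, so the hub of that copy is visited at most $4^q2^t\le8^t$ times.

The entries in that copy so far form a walk in $Q_k$. Without the tests made by the outer hub, its private cost is at most $8^q$. Its length is therefore at most $F_k(C8^t)$. The second copy is symmetric.

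Hence the next run is preceded by at most $F_k^{(c)}(t)$ entries, for a constant $c$. The total length is at most $F_k^{(c(q+1))}(q)\le F_{k+1}(q+c(q+1))$. ∎

### Proof of Theorem 4(b)

Start with a *root* that has $B=\{0\}$ and tests every state other than 0, including those added later. State 0 is never tested, so a walk of cost at most $n$ visits the root at most $n$ times. The root alone attains $\emptyset$ and is bounded by it.

Suppose that all vertices of the current system are bounded by $\mu$, and that $v$ attains $\mu$. Attach the hub of a new copy of $Q_k$ to $v$, and give this hub the set $B(v)$.

After $q=F_\mu(n)$ visits to $v$ at cost $O(n)$, each hub visit costs $O(n/q)$. By Lemma E.1(i), the new leaf attains $(k)\mu$.

Conversely, take a walk of cost at most $n$. Replace the hub by $v$ and delete the other entries in the gadget. This gives a walk of cost at most $n$ in the old system. So the old vertices and the hub receive at most $q=F_\mu(Cn)\ge n$ visits in total.

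The entries in the gadget also form a walk. Without the tests made by the root, its private cost is at most $n2^n\le4^q$. By Lemma E.1(ii), all vertices are bounded by $(k)\mu$.

Adding the letters from right to left realizes any nonempty word $\kappa$ by a system. It remains to turn this system into a decision problem.

The positions are the vertices, and an action chooses the next vertex. At $v$ in state $j$, the unobserved reward is $\mathbb 1\{j\notin B(v)\}$. The observation is a bit with mean $3/4$ if $j\in D(v)$ and $1/2$ otherwise.

Every state has a position of reward 1, namely the root for $j\ne0$ and a leaf for $j=0$. So Eq. (2) holds with $\mathbb 1\{j\in B(v)\}$ in place of the gap, and Remark B.1 applies. For $s\ne0$, staying at the root has bounded cost, because the root is bad only in state 0 and distinguishes that state from $s$. For $s=0$ we recover the system just built. Hence $1+\mathcal R^*\asymp\Lambda_\kappa(T)$. ∎

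## Appendix F: Proof of Theorem 3

Fix $s$. Optimal loops exist: take a recurrent class of a stationary policy with zero gaps.

Let $G$ be optimal, and let $j\notin D(G)$ be a rival. Uniform play in $G$ has the same stationary law $\eta$ in states $s$ and $j$, and $\eta$ is positive on $G$. Since rewards are observed, it also has the same mean reward in both states. Averaging Eq. (1) gives $g_j-g_s=\sum_{e\in G}\eta(e)\Delta(j,e)$. Therefore,

$$\text{for optimal }G\text{ and }j\notin D(G):\qquad j\in B(G)\iff j\text{ is tempting}. \tag{7}$$

Note also that $s$ is never tested. A walk of cost at most $n$ thus contains at most $n$ non-optimal loops.

*Type 0.* By Eq. (7), some optimal loop has $B(G)\subseteq D(G)$. Hence $\rho_s$ is bounded.

*Type 2.* Some tempting $j$ is tested by no optimal loop, and by Eq. (7) every optimal loop is bad in $j$. A walk of cost at most $n$ has $N_j\le n$, so its length is at most $n+n2^n$.

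Conversely, a rival outside $D(E)$ defines the same MDP as $s$ and is not tempting. By Eq. (7), $B(G)\subseteq D(E)$ for every optimal $G$. Visiting $E$ $n$ times and then $G$ $2^n$ times costs $O(n)$. Hence $1+\rho_s(N)\asymp\log N$.

*Type 1.* Let $U$ be the set of optimal loops. Every tempting rival lies in $D(U)$, so Eq. (7) gives $B(U)\subseteq D(U)$. Thus $U$ is a 1-pump modulo $\emptyset$. Lemma D.1, with $E$ inserted at each jump, gives walks of length at least $F_2(n)$ and cost $O(n)$.

Conversely, a walk of cost at most $n$ contains at most $n+1$ runs of optimal loops. The union of a run is an optimal loop, so it fails to test some tempting $j$. By Eq. (7), every loop of the run is bad in $j$.

A run preceded by at most $t$ entries, with $t\ge n$, therefore has length at most $t2^t$. Since $t+t2^t+1\le F_1^{(2)}(t)$, the whole walk has length at most $F_1^{(2n+2)}(n)\le F_2(3n+2)$. Hence $1+\rho_s(N)\asymp\log^*N$.

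Proposition 1 completes the proof. ∎
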